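\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{A Minimax Matching Prior for the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately one prior can calibrate the posterior quantiles of all three parameters of the generalized gamma distribution. We allow every data-independent prior whose posterior contracts at the root-$n$ rate in mean square. The prior may be improper, non-smooth and dependent on the sample size $n$. No such prior has coverage error $o(n^{-1/2})$ for all three parameters uniformly on an open set. We obtain an exact formula for the minimax coefficient of $n^{-1/2}$, with the worst case over compact sets taken after the limit in $n$. We also construct a fixed prior that attains it and has a proper posterior from some sample size on. The worst-case coefficient is infinite for the modified reference prior of Ramos and Louzada, and for every smooth modification of the same kind.
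\end{abstract}

\section{Introduction}

The generalized gamma (GG) distribution of Stacy (1962) contains the Weibull and gamma laws and has the log-normal law as a limit. It has two shape parameters, $\alpha$ and $\phi$, and a rate parameter $\mu$. These are strongly confounded, and the resulting difficulties for maximum likelihood have been discussed since Hager and Bain (1970) and Prentice (1974).

On the Bayesian side, Ramos and Louzada (2014) showed that the reference prior $\sqrt{\psi'(\phi)}/(\alpha\mu)$ has an improper posterior. They repaired it by changing the factor in $\alpha$, which gives
\begin{equation}\label{RL}
\pi_M(\alpha,\mu,\phi)\propto \alpha^{\frac12-\frac{2\alpha}{1+\alpha}}\,\frac{\sqrt{\psi'(\phi)}}{\mu}.
\end{equation}
Their simulations assess this prior by how often each of the three parameters falls on either side of its credible interval. Other objective priors with proper posteriors were found by Ramos et al.\ (2017) and Ramos and Louzada (2018). Ramos et al.\ (2023) characterized propriety for product priors with power-law tails. Since many priors give a proper posterior, we ask how far the coverage can be improved by choosing among them.

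The classical tool is the theory of probability matching (Welch and Peers, 1963; Peers, 1965; Datta and Ghosh, 1995; Datta and Mukerjee, 2004). For a fixed smooth prior, the coverage error of a posterior quantile has a leading term of order $n^{-1/2}$, which vanishes when the prior solves a differential equation. Peers (1965) observed that the equations for different parameters may be incompatible, and Datta (1996) studied their simultaneous solution. Incompatibility alone does not say how large the unavoidable error is. Nor does it exclude rough or $n$-dependent priors, for which the usual expansions are not available.

We settle both points for the GG distribution. We consider complete samples and one-sided limits given by posterior quantiles, which, unlike the highest density intervals in the simulations just mentioned, are invariant under increasing transformations of each parameter. The priors must not depend on the data and must satisfy the contraction condition \eqref{reg} below. Let $z$ be the normal quantile of the nominal level and $\nu$ the standard normal density. We prove the following.
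\begin{enumerate}
\item The minimax coverage error for the three parameters is $\kappa\,\nu(z)/\sqrt n$ to leading order, in the locally uniform sense of \eqref{risk}. The constant $\kappa$ is given by \eqref{kappa} and satisfies $0.35<\kappa<\infty$. One fixed prior attains it at every level (Theorem \ref{main}).
\item The order $n^{-1/2}$ cannot be improved on any open set, however small (Proposition \ref{lower}).
\item The worst-case coefficient is infinite for \eqref{RL}. It remains infinite if the factor in $\alpha$ is replaced by any positive $C^1$ function that gives a proper posterior (Proposition \ref{product}).
\end{enumerate}
The main step derives the matching equations, as inequalities, without any expansion of the prior. It is related to the shrinkage argument of Bickel and Ghosh (1990), and it uses the symmetric measure that Eaton (1992) introduced to study admissibility. The constant then comes from an averaging argument of Hunt--Stein type.

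Section 2 collects the properties of the model and defines $\kappa$. Section 3 proves the lower bound and constructs the optimal prior. Section 4 gives numerical values, and Section 5 contains final comments.

\section{Generalized Gamma Distribution}

Let $T=(T_1,\dots,T_n)$ be a random sample from the density
\[
\frac{\alpha}{\Gamma(\phi)}\,\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0,
\]
and let $L_n$ be its likelihood. We use the coordinates
\[
\theta=(\theta_1,\theta_2,\theta_3)=(u,v,\phi)=(\log\alpha,\log\mu,\phi)\in\Theta=\RR^2\times(0,\infty).
\]
Write $\psi,\psi'$ for the digamma and trigamma functions at $\phi$, and put $Z=\alpha(\log T_1+v)$, so that $e^Z$ is gamma distributed with shape $\phi$. The scores are $1+(\phi-e^Z)Z$, $\alpha(\phi-e^Z)$ and $Z-\psi$. Hence the Fisher information is $I=\operatorname{diag}(1,\alpha,1)\,J\operatorname{diag}(1,\alpha,1)$, where
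\[
J=\begin{pmatrix}
1+2\psi+\phi\psi'+\phi\psi^2&1+\phi\psi&-\psi\\
1+\phi\psi&\phi&-1\\
-\psi&-1&\psi'
\end{pmatrix}.
\]
Its determinant is $D=\phi^2\psi'^2-\psi'-1>0$, and its adjugate is
\[
N=\begin{pmatrix}
P&-\psi'-P\psi&-1\\
-\psi'-P\psi&R&H\\
-1&H&Q
\end{pmatrix},
\qquad
\begin{aligned}
P&=\phi\psi'-1,\\
Q&=\phi^2\psi'+\phi-1,\\
R&=J_{11}\psi'-\psi^2,\\
H&=1+\psi+\phi\psi'.
\end{aligned}
\]

Let $\Sigma=I^{-1}$ and $\sigma_i=\Sigma_{ii}^{1/2}$. Let $V_i$ be the $i$th column of $\Sigma$ divided by $\sigma_i$. The three vectors $V_i$ form a basis at every point. As a differential operator,
\[
V_i=x_i(\phi)\,\partial_u+y_i(\phi)\,e^{-u}\partial_v+w_i(\phi)\,\partial_\phi ,
\]
where $(x_i,y_i,w_i)$ is the $i$th column of $N$ divided by $\sqrt{DN_{ii}}$. For a prior $e^{f(\theta)}d\theta$, define
\[
A_if=e^{-f}\operatorname{div}(e^fV_i)=V_if+w_i'.
\]
The matching equation of Peers (1965) for $\theta_i$ is $A_if=0$.

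Put $r_i=w_i/w_3$, $b_i=x_i-r_ix_3$ and $c_i=w_3r_i'$. Then $x_3=-1/\sqrt{DQ}$, $w_3=\sqrt{Q/D}$, $r_3=1$, $b_3=c_3=0$, and
\[
r_1=\frac{-1}{\sqrt{PQ}},\quad r_2=\frac{H}{\sqrt{QR}},\quad
b_1=\frac{\phi\sqrt D}{Q\sqrt P},\quad b_2=-\frac{(1+\phi\psi)\sqrt D}{Q\sqrt R}.
\]
If $f=au+F(\phi)$, then
\begin{equation}\label{reduce}
A_if=r_i\,A_3f+ab_i+c_i .
\end{equation}

\begin{lemma}\label{coef}
The functions $r_i$ never vanish, and $r_i,b_i,c_i$ are bounded on $(0,\infty)$. As $\phi\to0$, $Q=\phi+O(\phi^2)$ and $D\to\pi^2/6-1$. As $\phi\to\infty$, $Q=2\phi+O(1)$ and $D\sim1/(12\phi^2)$. In particular $\sqrt{D/Q}$ is integrable.
\end{lemma}

\begin{proof}
With $p_k=\psi^{(k)}(\phi+1)$, the recurrence for $\psi$ gives
\begin{equation}\label{shift}
\begin{gathered}
\phi P=1-\phi+\phi^2p_1,\qquad Q/\phi=1+\phi p_1,\\
H=1+p_0+\phi p_1,\qquad D=p_1+\phi^2p_1^2-1,\\
\phi R=p_0^2+2p_0+p_1+\phi(p_1-p_0^2)+\phi^2p_1(p_0^2+p_1).
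\end{gathered}
\end{equation}
Thus $H>1+\psi(1)>0$ and $r_i\ne0$. Under the covariance matrix $\Sigma$, $r_i$ is a correlation, and $b_i$ is the partial covariance of $\theta_1$ and $\theta_i/\sigma_i$ given $\theta_3$. Therefore $|r_i|\le1$ and $b_i^2\le\Sigma_{11}-\Sigma_{13}^2/\Sigma_{33}=\phi/Q<1$.

The five functions in \eqref{shift} are analytic and positive at $\phi=0$. So $r_1,r_2$ are analytic there, and $c_i=O(\phi^{1/2})$. At infinity, Stirling's series gives the stated behavior of $Q$ and $D$, together with $P\sim1/(2\phi)$, $J_{11}\sim\phi\log^2\phi$ and $R\sim\log^2\phi/(2\phi)$. It also shows that these five functions have logarithmic derivative $O(1/\phi)$. The quantities
\[
1-r_1^2=\frac{\phi D}{PQ},\qquad 1-r_2^2=\frac{J_{11}D}{QR}
\]
are therefore $O(1/\phi)$, with derivatives $O(\phi^{-2})$. Since $w_3=O(\phi^{3/2})$, we get $c_i=O(\phi^{-1/2})$.
\end{proof}

For $a\in\RR$ put $d_i=ab_i+c_i$, and define
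\begin{equation}\label{kappa}
\kappa(a)=\sup_{\phi>0}\,\max_{i<j}\frac{|r_jd_i-r_id_j|}{|r_i|+|r_j|},
\qquad \kappa=\min_{a\in\RR}\kappa(a).
\end{equation}
The function $\kappa(a)$ is finite and convex, and it tends to infinity with $|a|$ because $b_1\neq0$. So the minimum is attained, at $a_*$ say. Three intervals meet if and only if they meet pairwise, whence
\begin{equation}\label{helly}
\max_{i<j}\frac{|r_jd_i-r_id_j|}{|r_i|+|r_j|}=\min_{s\in\RR}\max_i|r_is+d_i| .
\end{equation}
No $r_i$ vanishes, so the minimizing $s$ is unique and is continuous in $\phi$. We denote it by $s_*(\phi)$ when $a=a_*$. Taking $i=3$ shows that $|s_*|\le\kappa$. Proposition \ref{num}, a direct evaluation, shows that $\kappa>0.35$.

\section{Bayesian Coverage Analysis}

Let $(\pi_n)$ be a sequence of Borel measures on $\Theta$, not depending on the data. Assume that, for large $n$, $m_n=\int L_n\,d\pi_n$ is positive and finite for almost every sample. Such measures are locally finite. Let $\Pi_n$ be the posterior, and let $\theta'$ be a draw from it. We call $(\pi_n)$ \emph{regular} if, for every compact $K\subset\Theta$,
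\begin{equation}\label{reg}
\limsup_{n\to\infty}\ n\sup_{\theta\in K}\EE_\theta\min\{1,|\theta'-\theta|^2\}<\infty .
\end{equation}
The expectation is over both $T$ and $\theta'$.

Fix $\gamma\in(0,1)$ and let $z=\Phi^{-1}(\gamma)$. Let $q_{n,i}$ be the smallest posterior $\gamma$-quantile of $\theta_i$, and put
\[
\Delta_{n,i}(\theta)=\PP_\theta(\theta_i\le q_{n,i})-\gamma,\qquad
\Delta_n(K)=\max_i\sup_{\theta\in K}|\Delta_{n,i}(\theta)| .
\]
The \emph{error coefficient} on an open set $U\subset\Theta$ is
\begin{equation}\label{risk}
\cE(U)=\sup_{K\subset U\text{ compact}}\ \liminf_{n\to\infty}\frac{\sqrt n\,\Delta_n(K)}{\nu(z)} .
\end{equation}

\subsection{Coverage under arbitrary regular priors}

\begin{proposition}\label{nec}
Let $(\pi_n)$ be regular, let $U$ be open and connected, and suppose that $\cE(U)\le M<\infty$. Then there is a locally Lipschitz function $f$ on $U$ such that $|A_if|\le M$ almost everywhere, for $i=1,2,3$.
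\end{proposition}

The proof needs two lemmas. To allow for atoms, let $\chi_i(\theta)$ be $1$ if $\theta_i<q_{n,i}$ and $0$ if $\theta_i>q_{n,i}$. At $\theta_i=q_{n,i}$, give it the value in $[0,1]$ that makes $\int\chi_i\,d\Pi_n=\gamma$, or the value $1$ if there is no atom. Put $\tilde\Delta_{n,i}(\theta)=\EE_\theta\chi_i(\theta)-\gamma$. The model is continuous in total variation, so $\PP_\theta(\theta_i<q_{n,i})-\gamma$ is a limit of values of $\Delta_{n,i}$ at nearby points. Hence
\begin{equation}\label{ties}
|\tilde\Delta_{n,i}(\theta)|\le\Delta_n(K)\quad\text{for $\theta$ in the interior of $K$.}
\end{equation}

In both lemmas $(\pi_n)$ is regular and $\Delta_n(K)\to0$ for every compact $K\subset U$. The index $n$ may be restricted to a subsequence.

\begin{lemma}\label{flat}
Let $\theta_n\to\theta_0\in U$. The image $\Lambda_n$ of $\pi_n$ under $h=\sqrt n(\theta-\theta_n)$, suitably normalized, converges vaguely to Lebesgue measure. Moreover, under $\theta_n$,
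\[
\bigl(\sqrt n(\theta'-\theta_n),\chi_i(\theta_n),\chi_i(\theta')\bigr)\Rightarrow
\bigl(X+X',\one\{X_i>-z\sigma_i\},\one\{X_i'<z\sigma_i\}\bigr),
\]
where $X,X'$ are independent $N(0,\Sigma(\theta_0))$ vectors.
\end{lemma}

\begin{proof}
\emph{The limit posterior.} The model is locally asymptotically normal. Uniformly for bounded $h$,
\[
\log\frac{L_n(\theta_n+h/\sqrt n)}{L_n(\theta_n)}=h^\top IX_n-\tfrac12h^\top Ih+o_P(1),
\]
where $I=I(\theta_0)$ and $X_n\Rightarrow X$. Condition \eqref{reg} gives $\EE\,\Pi_n(|h|>\ell)\le C/\ell^2$ for $\ell<\sqrt n$.

Choose $\ell_0$ so that the closed ball $B_{\ell_0}$ has posterior mass at least $1/2$ with probability at least $1/2$. Normalize $\Lambda_n(B_{\ell_0})=1$. On each larger ball $B_\ell$, the likelihood ratio lies between two positive constants with probability above $1/2$. The two events intersect, so $\Lambda_n(B_\ell)$ is bounded in $n$. Along a subsequence, $\Lambda_n$ thus converges vaguely to some $\Lambda\ne0$.

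Put $\Pi_x(dh)\propto\exp(h^\top Ix-h^\top Ih/2)\Lambda(dh)$, and first condition both $\Pi_n$ and $\Pi_x$ on a ball $B_{\ell'}$ with $\Lambda$-null boundary. For every bounded $\Lambda$-a.e.\ continuous $G$,
\begin{equation}\label{postconv}
\int G\,d\Pi_n-\int G\,d\Pi_{X_n}\to0\quad\text{in probability.}
\end{equation}
Conditioning can only decrease the mass of $\{|h|>\ell\}$, so the conditioned $\Pi_X$ also obeys the bound $C/\ell^2$. Let $\ell'\to\infty$ and then $\ell\to\infty$. This shows that the normalizing constant of $\Pi_x$ is finite for almost every $x$, and hence for every $x$ by convexity. The tail bounds now give \eqref{postconv} without conditioning.

\emph{A convolution equation.} Fix $i$. Take linear coordinates $h=(s,\eta)$ and $x=(x_1,y)$ in $\RR\times\RR^2$, in which $s=h_i/\sigma_i$ and $\Sigma$ is the identity. The $s$-axis then has direction $V_i(\theta_0)$. Let $s_0$ satisfy $\Lambda(s=s_0)=0$, which excludes only countably many values, and put $\Psi_x=\Pi_x(s\le s_0)$.

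Consider coverage at $\theta_n+h/\sqrt n$ with $h=(s_0,\eta)$. It occurs if $\Pi_n(s\le s_0)<\gamma$, and it implies $\Pi_n(s<s_0)\le\gamma$. By \eqref{postconv}, contiguity and Le Cam's third lemma,
\[
\PP(\Psi_{X+h}<\gamma)\le\gamma\le\PP(\Psi_{X+h}\le\gamma).
\]
So $\Lambda$ charges both sides of $s=s_0$. It follows that $\Psi_{(x_1,y)}$ decreases strictly and continuously from $1$ to $0$ in $x_1$. Let $\xi(y)$ be the point where it equals $\gamma$. The last display says that
\[
\EE\,\Phi(s_0-\xi(Y))=\gamma\quad\text{for }Y\sim N(\eta,\mathrm{Id})\text{ and every }\eta.
\]
By completeness of the normal family, $\xi(y)=s_0-z$ for almost every $y$. By continuity, $\Psi_{(s_0-z,y)}=\gamma$ for every $y$. Define
\[
\Lambda_y(ds)=\int_\eta e^{-|\eta-y|^2/2}\Lambda(ds,d\eta),\qquad
k(t)=(\one\{t\le z\}-\gamma)\nu(t).
\]
We have shown that $\int k(s-x_1)\Lambda_y(ds)=0$ for almost every $x_1$.

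\emph{Solution of the equation.} The primitive $\bar k(t)=\int_{-\infty}^tk$ is continuous and satisfies $0<\bar k\le C\nu$. By Fubini's theorem, $\int\bar k(s-x_1)\Lambda_y(ds)$ is constant in $x_1$. In particular $\Lambda_y$ has uniformly bounded mass on unit intervals.

The Fourier transform of $\bar k$ has no real zeros. It is positive at $0$, and for $\omega>0$,
\[
\int e^{\mathrm i\omega t}k(t)\,dt
=-\mathrm i\,e^{-\omega^2/2}\nu(z)\int_0^\omega e^{\mathrm izt+t^2/2}\,dt .
\]
The last integral is positive if $z=0$. If $z\ne0$, we use the classical argument of P\'olya (1918): $\mathrm iz$ times the integral equals
\[
e^{\mathrm iz\omega+\omega^2/2}-\Bigl(1+\int_0^\omega te^{t^2/2}e^{\mathrm izt}dt\Bigr),
\]
and the bracket has modulus strictly less than $e^{\omega^2/2}$. Negative $\omega$ follow by conjugation.

By Wiener's Tauberian theorem, a bounded continuous function whose convolution with such a kernel is constant must itself be constant. Apply this to the convolutions of $\Lambda_y$ with compactly supported continuous functions. We find that every $\Lambda_y$ is translation invariant. By uniqueness of Laplace transforms in $y$, $\Lambda$ is invariant under translations along $V_i(\theta_0)$. This holds for $i=1,2,3$, so $\Lambda$ is a multiple of Lebesgue measure. The normalization fixes the multiple, so the whole sequence converges.

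Finally $\Pi_x=N(x,\Sigma)$. Thus \eqref{postconv} gives $\sqrt n(q_{n,i}-\theta_{n,i})=X_{n,i}+z\sigma_i+o_P(1)$ and $(X_n,\sqrt n(\theta'-\theta_n)-X_n)\Rightarrow(X,X')$. The second assertion follows.
\end{proof}

\begin{lemma}\label{weak}
For each compact $K\subset U$ there are $C$ and $\varepsilon_n\to0$ such that, for all large $n$ and all $g\in C^2$ supported in $K$,
\begin{multline*}
\Bigl|\sqrt n\int g^2\tilde\Delta_{n,i}\,d\pi_n+\nu(z)\int V_i(g^2)\,d\pi_n\Bigr|\\
\le\bigl(\varepsilon_n\|\nabla g\|_\infty+Cn^{-1/2}\|g\|_{C^2}\bigr)\int|g|\,d\pi_n .
\end{multline*}
\end{lemma}

\begin{proof}
The measure
\[
\pi_n(d\theta)\PP_\theta(dt)\Pi_n(d\theta'\mid t)=m_n(t)\,dt\,\Pi_n(d\theta\mid t)\Pi_n(d\theta'\mid t)
\]
is symmetric in $\theta$ and $\theta'$. Put $W=\chi_i(\theta)-\chi_i(\theta')$. Then $g(\theta)g(\theta')W$ is integrable and antisymmetric, so its integral is zero. Also $\EE_\theta W=\tilde\Delta_{n,i}(\theta)$, because $\chi_i$ has posterior mean $\gamma$. This gives the exact identity
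\[
\int g^2\tilde\Delta_{n,i}\,d\pi_n=-\int g(\theta)\,\EE_\theta\bigl[\{g(\theta')-g(\theta)\}W\bigr]\,\pi_n(d\theta).
\]
Replace $g(\theta')-g(\theta)$ by $\nabla g(\theta)^\top(\theta'-\theta)\one\{|\theta'-\theta|\le1\}$. By \eqref{reg}, this changes the inner expectation by at most $C\|g\|_{C^2}/n$. Condition \eqref{reg} also gives uniform integrability in Lemma \ref{flat}. Hence, uniformly on $K$,
\begin{align*}
\sqrt n\,\EE_\theta\bigl[(\theta'-\theta)\one\{|\theta'-\theta|\le1\}W\bigr]
&\to\EE[X\one\{X_i>-z\sigma_i\}]-\EE[X'\one\{X_i'<z\sigma_i\}]\\
&=2\nu(z)V_i(\theta).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}]
Exhaust $U$ by compact sets and pass to a subsequence along which $\limsup\sqrt n\,\Delta_n(K)\le M\nu(z)$ for every compact $K\subset U$. By Lemma \ref{weak} and \eqref{ties}, for $g$ supported in a given compact set,
\begin{multline}\label{ineq}
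\Bigl|\int V_i(g^2)\,d\pi_n\Bigr|\le(M+\varepsilon_n)\int g^2d\pi_n\\
+\bigl(\varepsilon_n\|\nabla g\|_\infty+Cn^{-1/2}\|g\|_{C^2}\bigr)\int|g|\,d\pi_n .
\end{multline}

\emph{Control of the masses.} To pass to the limit we must compare the masses that $\pi_n$ gives to different regions. We use a blow-up argument of the kind familiar in geometric analysis. Let $U'$ be open with compact closure in $U$, and let $\rho(\theta)$ be the distance from $\theta$ to the complement of $U'$. Call a pair $(\theta,\delta)$ \emph{bad} if $n^{-1/2}\le\delta\le\rho(\theta)/2$ and
\[
\pi_n(B(\theta,2\delta))\ge16\,\pi_n(B(\theta,\delta)).
\]
Let $\tau_n>0$ be the infimum of $\delta/\rho(\theta)$ over bad pairs, with $\tau_n=1$ if there are none. We claim that $\liminf\tau_n>0$.

Otherwise, along a subsequence, there are bad pairs with $\delta_n/\rho(\theta_n)\le4\tau_n/3\to0$ and $\theta_n\to\theta_0\in U$. Let $\Lambda_n$ be the image of $\pi_n$ under $x=(\theta-\theta_n)/\delta_n$. It suffices to show that, along a further subsequence, the normalized $\Lambda_n$ converge vaguely to Lebesgue measure. The ratio of the two masses then tends to $8$, which contradicts badness.

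If $\sqrt n\delta_n$ has a bounded subsequence, this is Lemma \ref{flat}. So assume $\sqrt n\delta_n\to\infty$. Fix $\ell$. If $|\theta-\theta_n|\le\ell\delta_n$, then
\[
\frac{\delta_n}{2\rho(\theta)}\le\Bigl(\frac23+o(1)\Bigr)\tau_n,
\]
so $(\theta,\delta_n/2)$ is not bad for large $n$. Thus $\Lambda_n(B(x,1))<16\Lambda_n(B(x,1/2))$ for $|x|\le\ell$. Normalize $\Lambda_n(B(0,1/2))=1$. A chain of overlapping balls shows that the $\Lambda_n$ are locally bounded, so they have a nonzero vague limit point $\Lambda$.

Apply \eqref{ineq} to $g((\theta-\theta_n)/\delta_n)$ and multiply by $\delta_n$. The right side is $O(\delta_n+\varepsilon_n+1/(\sqrt n\delta_n))$, so
\[
\int V_i(\theta_0)^\top\nabla(g^2)\,d\Lambda=0\qquad(g\in C_c^2(\RR^3),\ i=1,2,3).
\]
Every test function is a difference of two such squares. Hence $\Lambda$ is translation invariant, and the claim follows.

\emph{The limit prior.} Given a compact subset of $U$, the claim shows that for every sufficiently small fixed $\delta$, and all large $n$, no pair $(\theta,\delta)$ with $\theta$ in that set is bad. Normalize $\pi_n$ to give mass one to a fixed closed ball in $U$. Since $U$ is connected, chains of balls show that $\pi_n(K)$ is bounded for each compact $K\subset U$. Let $\pi\ne0$ be a vague limit point on $U$. From \eqref{ineq},
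\[
\Bigl|\int V_i(g^2)\,d\pi\Bigr|\le M\int g^2\,d\pi .
\]
For a test function $G\ge0$, take $g=\zeta\sqrt{G+\varepsilon}$, where $\zeta$ is a smooth cutoff equal to one near the support of $G$. Letting $\varepsilon\to0$ gives the same inequality with $G$ in place of $g^2$. Therefore, as distributions,
\[
\operatorname{div}(\pi V_i)=\beta_i\pi\quad\text{with }|\beta_i|\le M .
\]
The $V_i$ form a smooth basis, so $\nabla\pi$ is a locally bounded multiple of $\pi$. The mollifications of $\pi$ thus satisfy $|\nabla\pi_\varepsilon|\le C_K\pi_\varepsilon$ on each compact $K$. By Gr\"onwall's inequality and connectedness, the functions $\log\pi_\varepsilon$ are locally bounded and locally Lipschitz, uniformly in small $\varepsilon$. Hence $\pi=e^fd\theta$ with $f$ locally Lipschitz, and $A_if=\beta_i$ almost everywhere.
\end{proof}

\subsection{Coverage under a fixed smooth prior}

The next expansion is the classical one of Peers (1965). We include a proof because the prior may be improper and only $C^1$, and because we need \eqref{reg} and uniformity.

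\begin{proposition}\label{smooth}
Let $\pi_n=\pi=e^fd\theta$ with $f\in C^1(\Theta)$. Suppose that the posterior is proper for almost every sample of some size $k$. Then $(\pi_n)$ is regular, and
\[
\sqrt n\,\Delta_{n,i}(\theta)\to\nu(z)A_if(\theta)
\]
uniformly on compact sets. In particular $\cE(\Theta)=\max_i\sup_\Theta|A_if|$.
\end{proposition}

\begin{proof}
Integrating out the last $n-k$ observations shows that $m_n<\infty$ almost everywhere for $n\ge k$. All estimates below are uniform for $\theta$ in a compact set $K$.

\emph{Distant parameters.} As $\phi\to0$ or $\phi\to\infty$, the standardized law of $Z$ tends to a reflected exponential law or to a normal law. These two laws and the laws of $Z$ for $0<\phi<\infty$ are of pairwise different types, as the poles of their moment generating functions show. By the convergence of types theorem, for each $\varepsilon>0$ there is $\eta>0$ such that the distribution functions at $\theta\in K$ and at $\vartheta$ differ by more than $2\eta$ in supremum norm whenever $|\vartheta-\theta|>\varepsilon$.

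Choose a compact set $B\subset(0,\infty)^k$ of positive measure with $\int_Bm_k<\infty$. Let $G_\theta$ be the event that both of the following hold:
\begin{itemize}
\item one of the first $\lfloor n/2k\rfloor$ disjoint blocks of $k$ observations lies in $B$;
\item the empirical distribution function of the last $\lceil n/2\rceil$ observations is within $\eta$ of the distribution function at $\theta$.
\end{itemize}
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\PP_\theta(G_\theta^c)\le Ce^{-cn}$ and
\[
\EE_\theta\Bigl[\one_{G_\theta}\int_{|\vartheta-\theta|>\varepsilon}\frac{L_n(\vartheta)}{L_n(\theta)}\pi(d\vartheta)\Bigr]
=\int_{|\vartheta-\theta|>\varepsilon}\PP_\vartheta(G_\theta)\,\pi(d\vartheta)
\le Cne^{-cn}\int_Bm_k .
\]
So the inner integral is exponentially small, except on an event of exponentially small probability.

\emph{Laplace expansion.} The first two derivatives of the log-density at $\theta$ are affine functions of $\xi=(Z,e^Z,Ze^Z,Z^2e^Z)$. Let $S_n=n^{-1/2}\sum_j(\xi_j-\EE\xi_j)$ and $\lambda_n=n^{1/100}$. The derivatives of orders one to four have envelopes near $\theta$ with moments of all orders. Thus, outside an event of probability $O(n^{-2})$, the following hold in addition to the preceding bound: $|S_n|\le\lambda_n$; the averaged third derivatives are within $\lambda_n/\sqrt n$ of their means; and the averaged fourth derivatives are bounded near $\theta$.

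On this event, for small fixed $\varepsilon$, the Hessian of $n^{-1}\log L_n$ is uniformly negative definite on $B(\theta,\varepsilon)$. Its maximizer $\hat\theta$ in that ball satisfies $|\hat\theta-\theta|\le C|S_n|/\sqrt n$. The posterior density of $h=\sqrt n(\theta'-\hat\theta)$ is at most $Ce^{-c|h|^2}$ on the ball, and the remaining mass is exponentially small. The posterior mean of $\min\{1,|\theta'-\theta|^2\}$ is therefore at most $C(1+|S_n|^2)/n$, which proves \eqref{reg}.

Let $\hat I$ be the observed information per observation at $\hat\theta$. Let $B_\theta$ be the cubic form of expected third derivatives of the log-density. Taylor's formula on $|h|\le\lambda_n$ shows that, up to an $L^1$ error $o(n^{-1/2})$, the posterior density of $h$ is the $N(0,\hat I^{-1})$ density multiplied by
\[
1+n^{-1/2}\{\nabla f(\theta)^\top h+B_\theta(h)/6\}.
\]
Invert its $i$th marginal distribution function, and expand $\hat\theta$ and $\hat I$ in $S_n$. Uniformly on the event, this gives
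\begin{equation}\label{stoch}
\sqrt n(q_{n,i}-\theta_i)/\sigma_i=z+l^\top S_n+n^{-1/2}p(S_n)+o(n^{-1/2}).
\end{equation}
Here $l^\top S_n$ has variance one, $p$ is a polynomial of degree at most two, and both $l$ and $p$ are continuous in $\theta$.

\emph{Edgeworth expansion.} We use the following result (Bhattacharya and Rao, 1976, Section 20; Bhattacharya and Ghosh, 1978, Theorem 2 and, for uniformity, the proof of Theorem 3). Suppose that the law of $\xi$ ranges over a family with uniformly bounded moments of each order, uniformly nonsingular covariance, and a uniform Cram\'er condition. Then, for bounded $l$ and $p$ as above, and uniformly in $x$ and over the family,
\[
\PP\{l^\top S_n+n^{-1/2}p(S_n)\le x\}=\Phi(x)+n^{-1/2}\tilde p(x)\nu(x)+o(n^{-1/2}).
\]
The polynomial $\tilde p$ depends continuously on $l$, $p$ and the first three moments of $\xi$.

The constant $1$ and the coordinates of $\xi$ are linearly independent analytic functions of $Z$. The density of $Z$ is uniformly bounded below on $[0,1]$. Lemma 2.2 of Bhattacharya and Ghosh (1978) therefore gives the uniform Cram\'er condition. By \eqref{stoch}, $\sqrt n\Delta_{n,i}$ converges locally uniformly to a continuous function $E_i$.

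It remains to identify $E_i$. Here $\tilde\Delta_{n,i}=\Delta_{n,i}$, so Lemma \ref{weak} gives
\[
\int g^2E_i\,d\pi=-\nu(z)\int V_i(g^2)\,d\pi=\nu(z)\int g^2A_if\,d\pi
\]
for every $g\in C_c^2(\Theta)$. Hence $E_i=\nu(z)A_if$.
\end{proof}

\subsection{Lower bound when all three parameters are of interest}

\begin{proposition}\label{lower}
Every regular sequence of priors has $\cE(\Theta)\ge\kappa$. For each nonempty open $U\subset\Theta$ there is $\kappa_U>0$, depending only on $U$, such that every regular sequence has $\cE(U)\ge\kappa_U$.
\end{proposition}

\begin{proof}
Suppose that $M=\cE(\Theta)<\infty$, and take $f$ from Proposition \ref{nec}. The matrix with rows $(x_i,y_i,w_i)$ is invertible and depends only on $\phi$. So for $\phi$ in a compact interval, $f_u$, $e^{-u}f_v$ and $f_\phi$ are bounded almost everywhere by a constant $C$ that does not depend on $(u,v)$.

Let $\langle\cdot\rangle_j$ denote the average over $0\le u\le j$, $|v|\le j$. Join $(u,-j)$ to $(u,j)$ by three coordinate segments, the middle one at $u=-\log j$. This gives
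\[
|f(u,j,\phi)-f(u,-j,\phi)|\le2C(u+\log j+1),
\]
so $\langle e^{-u}f_v\rangle_j\to0$ locally uniformly in $\phi$.

Next, $\langle f_u\rangle_j$ is the average over $v$ of $\{f(j,v,\phi)-f(0,v,\phi)\}/j$. It is bounded by $C$ and is Lipschitz in $\phi$ with constant $2C/j$. Along a subsequence it therefore converges locally uniformly to a constant $a$.

Put $s_j=ax_3+w_3\langle f_\phi\rangle_j+w_3'$. For almost every $\phi$,
\[
M\ge|\langle A_if\rangle_j|=|r_is_j+ab_i+c_i|+o(1),\qquad i=1,2,3.
\]
By \eqref{helly} and continuity in $\phi$, $M\ge\kappa(a)\ge\kappa$.

For the local assertion, let $\omega$ be the vector field determined by $V_i^\top\omega=-w_i'$, $i=1,2,3$. It has the form $(\omega_1(\phi),e^u\omega_2(\phi),\omega_3(\phi))$ with analytic $\omega_j$. If its curl vanished on a ball, then $\omega_2=0$ and $\omega_1=a$ would hold on an interval, for a constant $a$, and hence for all $\phi$. By \eqref{reduce} this would give $\kappa(a)=0$, contrary to Proposition \ref{num}.

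So some ball $B$ with compact closure in $U$ contains a circle with $\oint\omega\ne0$. If $\cE(U)=M<\infty$, Proposition \ref{nec} on $B$ gives an $f$ with $|\nabla f-\omega|\le C_BM$ almost everywhere. Mollify $f$ and integrate around the circle. We obtain $|\oint\omega|\le C_B'M$, which bounds $M$ away from zero.
\end{proof}

\subsection{Modifications of the reference prior}

For $a\in\RR$ and a bounded continuous function $s$, define the prior density
\begin{equation}\label{family}
\pi_{a,s}(\alpha,\mu,\phi)=\frac{\alpha^{a-1}}{\mu}\sqrt{\frac{D(\phi)}{Q(\phi)}}\,
\exp\biggl\{\int_1^\phi\Bigl(\frac a{Q(t)}+s(t)\sqrt{\frac{D(t)}{Q(t)}}\Bigr)dt\biggr\}.
\end{equation}
In the coordinates $\theta$, its logarithm is the general solution of $A_3f=s$ of the form $f=au+F(\phi)$, up to an additive constant. By Lemma \ref{coef}, the factor in $\phi$ is of exact order
\begin{equation}\label{tails}
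\phi^{a-1/2}\quad(\phi\to0),\qquad \phi^{(a-3)/2}\quad(\phi\to\infty).
\end{equation}

\begin{proposition}\label{product}
Consider a prior $\pi_1(\alpha)\pi_2(\phi)/\mu$ with positive $C^1$ factors, whose posterior is proper for almost every sample of some size. Then $\cE(\Theta)<\infty$ if and only if the prior is proportional to some $\pi_{a,s}$. In particular, if $\pi_2=\sqrt{\psi'}$, then $\cE(\Theta)=\infty$ for every such $\pi_1$. This includes the prior \eqref{RL}.
\end{proposition}

\begin{proof}
Here $f=G(u)+F(\phi)$, and Proposition \ref{smooth} applies. Suppose that
\[
A_3f=G'(u)x_3+w_3F'+w_3'
\]
is bounded. Since $x_3$ is unbounded as $\phi\to0$, comparing two values of $u$ shows that $G'$ is a constant $a$. The prior is then $\pi_{a,s}$ with $s=A_3f$. The converse follows from \eqref{reduce} and Lemma \ref{coef}.

The function $\sqrt{\psi'}$ is of order $\phi^{-1}$ at zero and $\phi^{-1/2}$ at infinity. By \eqref{tails}, the first requires $a=-1/2$ and the second requires $a=2$, which is impossible.
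\end{proof}

\subsection{Minimax matching prior}

\begin{theorem}\label{main}
For every $\gamma\in(0,1)$, the minimum of $\cE(\Theta)$ over all regular sequences of priors equals $\kappa$. It is attained by the fixed prior $\pi_*=\pi_{a_*,s_*}$, which does not depend on $\gamma$. For this prior the lower limit in \eqref{risk} is a limit. Its posterior is proper whenever $n>1-a_*$ and the sample contains two distinct values.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{lower}. Propriety of $\pi_*$ can be deduced from \eqref{tails} and Ramos et al.\ (2023), but a direct argument is short.

Let $\zeta=\psi/\alpha-v$ and $\tau=\sqrt{\psi'}/\alpha$ be the mean and standard deviation of $Y_j=\log T_j$. The map $\theta\mapsto(\log\tau,\zeta,\phi)$ has unit Jacobian. By \eqref{tails}, the prior density in these coordinates is at most $C\tau^{-a_*}\sqrt{D/Q}$, and $\sqrt{D/Q}$ is integrable. The standardized density of $Y_j$ is log-concave, so it is at most $Ce^{-c|y|}$ with absolute constants. If $Y_1\ne Y_2$, then
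\begin{align*}
m_n&\le C_T\int_0^\infty\!\!\int_\RR\tau^{-a_*-n-1}e^{-c\sum_j|Y_j-\zeta|/\tau}\,d\zeta\,d\tau\\
&\le C_T'\int_0^\infty\tau^{-a_*-n}e^{-c|Y_1-Y_2|/(2\tau)}\,d\tau ,
\end{align*}
which is finite for $n>1-a_*$.

Since $s_*$ is continuous, the log-density $f_*$ of $\pi_*$ is $C^1$. Proposition \ref{smooth} now gives regularity and the existence of the limit. By \eqref{reduce} and \eqref{helly},
\[
\cE(\Theta)=\sup_\phi\max_i|r_is_*+a_*b_i+c_i|=\kappa(a_*)=\kappa .\qedhere
\]
\end{proof}

\section{Numerical Study}

Two values of $\phi$ suffice for an explicit lower bound.

\begin{proposition}\label{num}
The constant in \eqref{kappa} satisfies $\kappa>0.35$.
\end{proposition}

\begin{proof}
Table \ref{tab} follows from \eqref{shift} and the usual series for the polygamma functions.

\begin{table}[ht]
\centering
\caption{Values used in the lower bound, rounded. Derivatives in $\phi$ are in parentheses.}\label{tab}
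\begin{tabular}{lr@{\qquad}lr}
\hline
\multicolumn{2}{c}{$\phi=0.1$}&\multicolumn{2}{c}{$\phi=0.5$}\\
\hline
$p_0$&$-0.42375$&$p_0$&$0.03649$\\
$p_1$&$1.43330$&$p_1$&$0.93480$\\
$p_2$&$-1.86146$&$p_2$&$-0.82880$\\
$D$&$0.45384$&$D$&$0.15327$\\
$Q/\phi$&$1.14333\ (1.24715)$&$Q/\phi$&$1.46740\ (0.52040)$\\
$\phi R$&$0.91385\ (1.36769)$&$\phi P$&$0.73370\ (-0.27240)$\\
$H$&$0.71957\ (2.68045)$&&\\
\hline
$r_2$&$0.7040$&$r_1$&$-0.9638$\\
$b_2$&$0.0826$&$b_1$&$0.2202$\\
$c_2$&$0.8591$&$c_1$&$-0.0175$\\
\hline
\end{tabular}
\end{table}

If $a\ge-3.1$, the pair $(2,3)$ in \eqref{kappa} at $\phi=0.1$ gives
\[
\kappa(a)\ge\frac{c_2-3.1\,b_2}{1+r_2}>0.353 .
\]
If $a\le-3.1$, the pair $(1,3)$ at $\phi=0.5$ gives
\[
\kappa(a)\ge\frac{3.1\,b_1-c_1}{1+|r_1|}>0.356 .\qedhere
\]
\end{proof}

Evaluating \eqref{kappa} on a coarse grid suggests that this bound is nearly exact, with $\kappa\approx0.36$ and $a_*\approx-3.1$. These two approximations are not proved, and no result above depends on them.

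Two comparisons give a sense of scale. The prior $\pi_{0,0}=\sqrt{D/Q}/(\alpha\mu)$ is the reference prior with $\phi$ ordered first, and it solves the matching equation for $\phi$. Its error coefficient is finite, but exceeds $0.85$ because $A_2f=c_2$. For the modified prior \eqref{RL}, at the point $(\phi,\mu,\alpha)=(0.4,1.5,5)$ used in the simulations of Ramos and Louzada (2014), direct evaluation gives $A_3f\approx2.67$. Under $\pi_*$, all three coefficients are at most $\kappa$ in absolute value at every point.

\section{Final Comments}

The modified reference prior gives a proper posterior, but smooth changes to its factor in $\alpha$ cannot keep the leading coverage error bounded over the parameter space. Changing both shape factors as in \eqref{family} does so, and the best choice reaches the coefficient $\kappa$. No regular sequence of priors does better, whether or not it is smooth, of product form, or allowed to vary with $n$.

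The conclusions concern the leading term, locally uniformly in the parameter. We make no claim of uniformity as $\phi\to0$ or $\phi\to\infty$ at a fixed sample size, and we have not shown that \eqref{reg} can be dropped. Data-dependent priors, such as the local matching priors of Sweeting (2005), are outside the class studied here.

\end{document}
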